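# THE COLUMN-CIRCULAR SUBSETS-SELECTION PROBLEM: NEARLY TIGHT LOWER BOUNDS FOR SEMIDEFINITE AND LINEAR FORMULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boctor and Renaud treat set-partitioning, set-packing, set-covering and subsets-selection problems on $n$ arcs of a circle of $m$ elements by cutting the circle at $q$ places and solving one totally unimodular sub-problem per cut. For $n\ge m$, this approach leads to linear formulations of size $O(qn)$. We show that, in the worst case, no formulation that is independent of the costs is much smaller, even if it is semidefinite. For large $m$, $m\le n\le m^2$ and $4\le q\le m$, we construct instances on which every semidefinite formulation of each of the four problems has size $\Omega(qn/\log^9m)$. For linear formulations we obtain $\Omega(n\min\{q,m/\lambda\})$, where $\lambda=\log m/\log(2n/m)$. This is optimal up to a constant factor when $q\le m/\lambda$, or when $n\ge m^{1+\varepsilon}$ for a fixed $\varepsilon>0$. For set-partitioning, the same expression is the exact worst-case order, over the whole range, for linear programs that need only retain half of the feasible solutions. The bounds are unconditional, but they do not limit the running time of arbitrary algorithms.

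**Key words:** Circular arcs, Extended formulations, Lower bounds, Semidefinite programming, Set-covering, Set-packing, Set-partitioning.

## 1- Introduction

Let $m$ elements be arranged on a circle. An "arc" is a non-empty set of consecutive elements other than the whole circle. We consider 0-1 matrices $A$ whose $n$ columns are incidence vectors of arcs. The subsets-selection problem of Boctor and Renaud [1] is

$$\min\{cx+uy+vz \mid x,y\text{ binary},\ z\ge0,\ Ax+y-z=1\}.$$

Its special cases include set-partitioning ($Ax=1$), set-packing ($Ax\le1$) and set-covering ($Ax\ge1$). The "polytope" of each of these four problems is the convex hull of its feasible solutions.

Let $q(A)$ be the least $q\ge1$ such that some $q+1$ consecutive elements lie in no common column. Thus $q(A)<m$. This is the number of sub-problems to which Section 5 of [1] reduces the problem.

A "semidefinite formulation of size $r$" describes a set as an affine image of $\{\xi : E\xi=e,\ S(\xi)\succeq0\}$, where $S$ is an affine map into the symmetric $r\times r$ matrices. The formulation is "linear" if $S(\xi)$ is diagonal, so that it consists of $r$ linear inequalities. Equations and extra variables are free. The formulation may depend on $A$ in any way, but the costs enter only through the objective. A "half-formulation" describes a subset of the set-partitioning polytope that contains at least half of its vertices.

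Let $m$ be sufficiently large, $m\le n\le m^2$ and $4\le q\le m$. Denote by $\mathcal C(m,n,q)$ the class of matrices with at most $m$ rows, at most $n$ columns and $q(A)\le q$. With logarithms to base 2, put

$$\lambda=\frac{\log m}{\log(2n/m)},\qquad B=n\min\{q,\ m/\lambda\}.$$

We prove the following bounds for the worst matrix in this class.

| Object | Lower bound | Upper bound |
|---|---|---|
| Semidefinite formulation, each of the four problems | $\Omega(B/(\lambda^5\log^3m))$ | $O(qn)$ |
| Linear formulation, each of the four problems | $\Omega(B)$ | $O(qn)$ |
| Linear half-formulation, set-partitioning | $\Omega(B)$ | $O(B)$ |

Note that $1/2\le\lambda\le\log m$, and that $\lambda\le1/\varepsilon$ when $n\ge m^{1+\varepsilon}$. Two gaps remain: the polylogarithmic factor in the first line, and a factor $O(\lambda)$ in the second line when $q>m/\lambda$.

## 2- Some applications and earlier work

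In the petal method for vehicle routing, the elements are customers and the columns are candidate routes. Ryan, Hjorring and Glover [2] and Boctor and Renaud [1] select routes by solving a series of shortest path problems. The theorem of Balas [3] merges such a series into one linear program. Our results limit how far that program can be compressed when it must serve for all route costs. They also apply to graph theory, since the set-packing polytope is the stable set polytope of a circular-arc graph. We know of no published superlinear lower bound on linear or semidefinite formulations of these four polytopes.

Lincoln, Vassilevska Williams and Williams [4] used networks of overlapping windows to prove conditional lower bounds for shortest cycles. Our instances adapt that construction. Their weighted clique hypothesis has since been refuted by Alman and Vassilevska Williams [5]. The all-pairs shortest path algorithm of [5], applied to the circle unrolled twice, solves our set-partitioning problem in time $O(m^{2.9995})$ for polynomially bounded integer costs. In contrast, we show that dense instances can need semidefinite size $\Omega(m^3/\log^3m)$.

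The closest result of our type concerns spanning trees. Pelleriti and Pokutta [6] used hypercontractivity to show that the classical cubic linear formulation is nearly optimal. There, however, Pokutta [7] found a semidefinite formulation of quadratic size. A tight linear bound therefore does not settle the semidefinite question.

Several of our tools have earlier sources. Planting a small function on randomly chosen variables, and controlling the factors by entropy, is due to Chan, Lee, Raghavendra and Steurer [8] and to Lee, Raghavendra and Steurer [9]. Kothari and Lin [10] and Pelleriti and Pokutta [11] use noise to prove exponential semidefinite bounds. These semidefinite results leave a constant factor open in the exponent, which we cannot afford. For linear formulations, a bound of the form $n^{2-\varepsilon}$ could probably be assembled from [4] and [9]; the point of our linear bound is that it loses only a constant factor. The comparison of one violated parity constraint with three follows Göös, Jain and Watson [12].

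Finally, we use the factorization theorem of Yannakakis [13] and of Gouveia, Parrilo and Thomas [14] in the following form (see also [11, Theorem 2.4]). Suppose that a set has a semidefinite formulation of size $r-1$, and that the affine functions $h_w$ are non-negative on it. Then there are positive semidefinite $r\times r$ matrices $F_x$ and $G_w$ such that

$$h_w(x)=\operatorname{tr}(F_xG_w)\tag{1}$$

for all $w$ and all points $x$ of the set. For a linear formulation these matrices can be taken diagonal.

## 3- A Family of Hard Instances

Call the gap between two consecutive elements a "position". Each column is a directed edge from the position before its first element to the position after its last. The set-partitioning solutions are the directed cycles that go around the circle exactly once.

Choose integers $a\ge b\ge2$ and $1\le p\le2^a$, and put

$$N=2^a,\qquad D=2^b,\qquad \ell=\lceil a/b\rceil,\qquad L=9\ell.$$

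Since $\ell\le1+a-b\le2^{a-b}$, we have $DL\le9N$.

The "base network" has $L$ layers, indexed modulo $L$. Each layer has one node for every word of $a$ bits. A word is joined to a word of the next layer if its last $a-b$ bits are the first $a-b$ bits of that word. A "base cycle" is a cycle with one node in each layer. Base cycles correspond bijectively to cyclic strings of $bL$ bits: the node in layer $i$ is the window of $a$ bits starting at bit $bi$. Now delete all but $p$ nodes of layer 0, and let $V$ be the set of all remaining nodes.

Replace each $v\in V$ by four positions $(v,\sigma)$, with labels $\sigma\in\mathbb Z_4$, and each base edge by all 16 edges between the corresponding positions. Place the positions on the circle layer by layer. The edges are the columns of a matrix $A=A(a,b,p)$, which has at most $4NL$ rows and at most $16NDL$ columns. Its set-partitioning solutions are the pairs $x=(\pi,\sigma)$, where $\pi$ is a base cycle and $\sigma$ assigns a label to each node of $\pi$. Denote the set of these solutions by $X$.

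Consider the $4p+1$ elements adjacent to the positions of layer 0. The first lies only in columns entering that layer, and the last lies only in columns leaving it. Hence $q(A)\le4p$.

A starting layer $j$ divides the layers into three "segments" of $3\ell$ consecutive layers. The three passages from one segment to the next are called "joints".

**Proposition 1:** Let $\pi$ be a uniformly random base cycle.

(i) For fixed $j$, three given nodes in different segments all lie on $\pi$ with probability at most $1/(pND)$.

(ii) Let $j$ be uniform and independent of $\pi$. For $J\subseteq V$ and $k\ge3$, the probability that $\pi\cap J$ has at least $k$ nodes and meets all three segments is at most
$$\frac{9\,|J|^{18}\,D^{-(k-3)/3}}{pNDL}.$$

**Proof:** Deleting nodes of layer 0 amounts to conditioning on an event of probability $p/N$. It therefore suffices to treat $p=N$.

Let $K$ be a non-empty set of nodes in distinct layers, and consider the gaps between its cyclically consecutive layers. Call a gap long if its length is at least $\ell$, and short otherwise. Let $\gamma$ be the number of long gaps and $s$ the total length of the short gaps. Then $|K|\le\gamma+s$. The windows of $K$ cover $a\gamma+bs$ bits, so

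$$\Pr(K\subseteq\pi)\le2^{-a\gamma-bs}.\tag{2}$$

If $K$ meets all three segments, no gap contains two joints, and so every gap is shorter than $6\ell$. For three such nodes, at least two gaps are long and $a\gamma+bs\ge2a+b$. This proves (i).

For (ii), divide the layers into nine fixed blocks of $\ell$ consecutive layers. Suppose that the event occurs. Let $K$ consist of the first and last nodes of $\pi\cap J$ in each block that it meets. Then $K$ has the same long gaps and the same value of $s$ as $\pi\cap J$. Thus $\gamma+s\ge k$, and no long gap contains two joints. There are at most $|J|^{18}$ possible sets $K$, and we bound the probability of each.

If $\gamma=2$, then $s\ge k-2$ and some joint lies in a short gap. The latter event has probability at most $3s/L$ and is independent of $\pi$. By (2), the probability is at most

$$\frac{3s}{N^2D^sL}\le\frac{3(2/D)^{s-1}}{N^2DL}\le\frac{3D^{-(k-3)/3}}{N^2DL}.$$

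If $\gamma\ne2$, we claim that $a\gamma+bs\ge3a+b(k-3)/3$.

- For $\gamma\ge3$, this follows from $a\ge b$ and $\gamma+s\ge k$.
- For $\gamma=1$, we have $s>3\ell$ and $s\ge k-1$, so $bs\ge2a+b(k-1)/3$.
- For $\gamma=0$, we have $s=9\ell\ge k$, so $bs\ge6a+bk/3$.

In these cases the probability is at most $N^{-3}D^{-(k-3)/3}$. The inequality $DL\le9N$ completes the proof. □

## 4- Lower Bound Techniques

Both proofs rest on the same idea. To certify certain valid inequalities, a formulation must take into account one node of $\pi$ in each of the three segments. By Proposition 1, any given choice of such nodes serves very few solutions.

### 4.1- Linear formulations

We first show that, after a few coordinates are fixed, a set of binary vectors realizes every pattern on a given set of coordinates. Expectations are uniform.

**Proposition 2:** There is an absolute constant $C_1$ with the following property. For every $\mathcal W\subseteq\{0,1\}^V$, one can assign to each $w\in\mathcal W$ subsets $\emptyset=J_0(w)\subseteq J_1(w)\subseteq\cdots$ of $V$ such that:

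(i) $\mathbb E\big[1_{\mathcal W}(w)\,|J_k(w)|^{18}\big]\le C_1^k$ for all $k$;

(ii) for all $w\in\mathcal W$ and $U\subseteq V$, there is a $k\ge0$ such that $|U\cap J_k(w)|\ge k$ and every assignment to $U$ that agrees with $w$ on $U\cap J_k(w)$ extends to a member of $\mathcal W$.

**Proof:** First consider any non-empty subset $\mathcal Y$ of a binary cube. Let $\beta$ be its density, and let $\hat\varphi(S)$ be the Fourier coefficients of $\varphi=1_{\mathcal Y}/\beta$. Bonami's inequality [15, Chapter 9] states that $\sum_S\rho^{|S|}\hat\varphi(S)^2\le\|\varphi\|_{1+\rho}^2$ for $0\le\rho\le1$. For $\rho=1/36$, the right side is at most $\beta^{-1/18}$.

For $j\ge1$, let $H_j(\mathcal Y)$ be the union of all sets $S$ satisfying

$$|S|\le j\quad\text{and}\quad|\hat\varphi(S)|\ge4^{-j}.\tag{3}$$

These unions increase with $j$, and

$$|H_j(\mathcal Y)|\le j\,16^j36^j\beta^{-1/18}\le1152^j\beta^{-1/18}.\tag{4}$$

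*Claim: if $|U\cap H_j(\mathcal Y)|<j$ for every $j\ge1$, then every assignment to $U$ extends to a member of $\mathcal Y$.*

Take a non-empty $S\subseteq U$ with $\hat\varphi(S)\ne0$, and let $j$ be the least integer satisfying (3). Then $S\subseteq U\cap H_j(\mathcal Y)$, so $|S|\le j-1$. Hence $j\ge2$, and minimality gives $|\hat\varphi(S)|<4^{-(j-1)}$. Fewer than $2^{j-1}$ sets $S$ have this value of $j$. Consequently,
$$\sum_{\emptyset\ne S\subseteq U}|\hat\varphi(S)|<\sum_{j\ge2}2^{-(j-1)}=1.$$
Since $\hat\varphi(\emptyset)=1$, the mean of $\varphi$ given any assignment to $U$ is positive. This proves the claim.

Now fix $w\in\mathcal W$. Let $\mathcal W_i$ be the set obtained from $\mathcal W$ by fixing the coordinates in $J_i(w)$ to their values in $w$. Regard it as a subset of the cube on the remaining coordinates, with density $\beta_i>0$. Define recursively

$$J_k(w)=\bigcup_{i<k}H_{k-i}(\mathcal W_i).$$

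Each $J_k$ is determined by the values read on the preceding sets. Thus the subcubes reached at stage $i$ by different vectors $w$ are equal or disjoint. Each contributes its own measure to $\mathbb E[1_{\mathcal W}/\beta_i]$, so this expectation is at most 1. By (4) and convexity,
$$|J_k|^{18}\le1152^{18k}k^{17}\sum_{i<k}1/\beta_i.$$
This gives (i) with $C_1=2304^{18}$.

For (ii), take the largest $k$ with $|U\cap J_k|\ge k$. For every $j\ge1$ we have $|U\cap J_{k+j}|<k+j$ and $H_j(\mathcal W_k)\subseteq J_{k+j}\setminus J_k$. Hence $|U\cap H_j(\mathcal W_k)|<j$. Apply the claim to $\mathcal W_k$ and $U\setminus J_k$. □

For $w\in\{0,1\}^V$, call the edge from $(v,\sigma)$ to $(v',\sigma')$ "violated" if

$$\sigma+\sigma'+w_v+w_{v'}+1_{\{v\text{ in layer }0\}}$$

is odd. These expressions have an odd sum around any solution. Thus
$$h_w(x)=(\text{number of violated edges of }x)-1$$
is an affine function that is non-negative on the set-partitioning polytope. Fix a power of two $D_0\ge(2C_1)^3$.

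**Proposition 3:** Let $D\ge D_0$. If (1) holds for these functions with non-negative diagonal matrices, for all $w$ and all $x$ in a set containing at least half of $X$, then $r=\Omega(pNDL)$. In particular, every linear half-formulation has size $\Omega(pNDL)$.

**Proof:** Choose $w$, $\pi$ and the starting layer $j$ independently and uniformly. Then choose $\sigma$ uniformly among the $2^{L+1}$ labellings of $\pi$ whose violated edges are exactly those at the three joints. For $x=(\pi,\sigma)$ we have $h_w(x)=2$. Adding 1 to $\sigma_v$ while complementing $w_v$ preserves the distribution, so $x$ is uniform on $X$.

Each of the $r$ diagonal terms in (1) is supported on a rectangle $\mathcal X\times\mathcal W$ throughout which $h_w(x)>0$. Together, these rectangles contain the random pair $(x,w)$ with probability at least $1/2$.

Fix one rectangle and apply Proposition 2 to $\mathcal W$. Suppose that $(x,w)$ lies in the rectangle, and take the $k$ given by part (ii) for $U=\pi$. If $\pi\cap J_k(w)$ missed a segment, some $w'\in\mathcal W$ would be complementary to $w$ on that segment of $\pi$ and equal to $w$ on the other two. Exactly one edge of $x$ would then be violated. This gives $h_{w'}(x)=0$, a contradiction.

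Thus $\pi\cap J_k(w)$ meets all three segments and has at least $\max\{k,3\}$ nodes. Since $w$ is independent of $(\pi,j)$, Propositions 1(ii) and 2(i) bound the probability of the rectangle by

$$\frac9{pNDL}\sum_{k\ge0}C_1^kD^{-\max\{k-3,0\}/3}=O\Big(\frac1{pNDL}\Big).\qquad□$$

The dynamic programs of [1] are "fixed recursions": for a given $A$, they apply a fixed sequence of additions and minima of two numbers to the costs and to constants.

**Corollary 3.1:** Let $D\ge D_0$. A fixed recursion that returns the set-partitioning optimum for every $c\in[0,1]^n$ uses $\Omega(pNDL)$ minima.

**Proof:** Replacing every minimum by one of its arguments gives an affine function of $c$. At each $c$, the output equals one of these finitely many functions. The costs for which a given $x$ is optimal have non-empty interior, so some replacement gives exactly the function $cx$.

By induction along the recursion, $cx$ minus the output is then a non-negative combination of the differences "argument minus result" at the minima. The coefficients depend only on $x$. The differences are non-negative and depend only on $c$. Let $c$ be the indicator of the edges violated under $w$, for which the optimum is 1. We obtain a diagonal factorization (1) with two terms per minimum, and Proposition 3 applies. □

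### 4.2- Semidefinite formulations

Here we use a different family of inequalities, with three slack values. That three values can obstruct a sum of squares is a principle of Gouveia, Parrilo and Thomas [16]. Define four vectors, with coordinates indexed by $\mathbb Z_4$:

$$P_0=(0,0,0,0),\quad P_1=(1,0,0,0),\quad P_2=(1,1,0,0),\quad P_3=(2,1,0,0).$$

Put

$$f_{12}(i,j)=-\min_k\,[P_i(k)-P_j(k)],\qquad f_{23}(j,k)=-P_j(k),\qquad f_{31}(k,i)=P_i(k).$$

Their sum $f(i,j,k)$ takes values in $\{0,1,2\}$. For functions on $\mathbb Z_4^3$, let $E_i$ average over the $i$th argument. Let $\Delta=(I-E_1)(I-E_2)(I-E_3)$, which is an orthogonal projection.

**Proposition 4:** There is an absolute constant $c_0>0$ such that every function $g$ from $\mathbb Z_4^3$ to a Euclidean space satisfies

$$\mathbb E_\theta\|\Delta g(\theta)\|^2+\mathbb E_\theta\Big(\|g(\theta)\|-\sqrt{f(\theta)}\Big)^2\ge c_0.$$

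**Proof:** First suppose that $g$ is real-valued, that it vanishes wherever $f$ does, and that $\Delta g=0$. Then $g$ is a sum of functions of two arguments. Put $\Gamma_{ij}=(g(i,j,0),g(i,j,1),g(i,j,2))$, and write $\equiv$ for equality modulo multiples of $(1,1,1)$. We have $\Gamma_{ij}\equiv\xi_i+\xi'_j$ for suitable vectors. Since $\Gamma_{ii}=0$, it follows that $\Gamma_{ij}\equiv\xi_i-\xi_j$.

We need the following values of $f$.

| $(i,j)$ | $(1,0)$ and $(3,2)$ | $(2,1)$ | $(0,2)$ and $(1,3)$ | $(3,0)$ |
|---|---|---|---|---|
| $f(i,j,k)$ for $k=0,1,2$ | $(1,0,0)$ | $(0,1,0)$ | $(0,0,1)$ | $(2,1,0)$ |

Write $\Gamma_{21}=(0,t,0)$. The relations $\Gamma_{10}+\Gamma_{21}+\Gamma_{02}\equiv0$ and $\Gamma_{32}+\Gamma_{21}+\Gamma_{13}\equiv0$ force $\Gamma_{10}=\Gamma_{32}=(t,0,0)$. Therefore $\Gamma_{30}\equiv\Gamma_{32}+\Gamma_{21}+\Gamma_{10}=(2t,t,0)$. Its last entry is zero, so $g(3,0,0)=2g(3,0,1)$.

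By linear algebra, there are constants $\kappa_\theta$ such that
$$g(3,0,0)-2g(3,0,1)=\sum_\theta\kappa_\theta\,\Delta g(\theta)$$
for every real-valued $g$ that vanishes on the zeros of $f$. The identity extends coordinatewise to vector-valued functions.

For an arbitrary $g$, let $\tilde g(\theta)$ be a nearest vector to $g(\theta)$ of norm $\sqrt{f(\theta)}$. The identity applies to $\tilde g$, and its left side has norm at least $2-\sqrt2$. In the mean-square norm, $\|\Delta\tilde g\|$ is therefore at least an absolute constant. The result follows from $\|\Delta\tilde g\|\le\|\Delta g\|+\|g-\tilde g\|$. □

Fix the segments by taking $j=0$. From now on $w\in\mathbb Z_4^V$, and the "offset" of a position $(v,\sigma)$ is $\sigma-w_v$. An edge inside a segment gets weight 2 if the offsets of its ends differ, and weight 0 otherwise. The edges at the three joints get the weights $f_{12}$, $f_{23}$ and $f_{31}$, evaluated at the offsets of their ends. Let $h_w(x)$ now denote the total weight of $x$.

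Say that $x$ is "aligned" with $w$ if its offsets are constant on each segment. In that case $h_w(x)=f(\theta)$, where $\theta$ lists the three offsets. The joints always contribute between $-2$ and $4$. Hence $0\le h_w(x)\le2L$ for every $x\in X$.

Each $w$ is aligned with exactly $Z$ solutions, where $Z$ is 64 times the number of base cycles. Let $\mu$ be the uniform distribution on aligned pairs $(x,w)$. Under $\mu$, the variables $\pi$ and $w$ are independent and uniform. Also, $x$ is uniform, and given $x$ and the values of $w$ outside $\pi$, the triple $\theta$ is uniform.

Let $(w_t)_{t\ge0}$ be the stationary Markov process in which each coordinate is independently resampled, uniformly, at rate 1. Write $(T_t\psi)(w)=\mathbb E[\psi(w_t)\mid w_0=w]$. Matrix norms are Frobenius norms unless stated otherwise.

**Proposition 5:** Suppose that (1) holds for all $w$ and all $x\in X'\subseteq X$, with $\operatorname{tr}G_w\le2L$. Let $d=r|X'|\ge3$ and $0<\eta<1$, and put $\nu=\lceil(\ln d)/\eta\rceil$ and $s=\eta/(L\nu)$. Then there are $r\times d$ matrices $R_0(w)$ with $\|R_0(w)\|^2\le2L$ such that $R=T_sR_0$ satisfies

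$$\mathbb E_\mu\Big[1_{X'}(x)\Big(\|F_x^{1/2}R(w)\|-\sqrt{h_w(x)}\Big)^2\Big]\le212\,\eta.\tag{5}$$

**Proof:** *Step 1: the effect of noise.* Let $0\le\tau\le\eta/L$. Call $x=(\pi,\sigma)$ disturbed if it is aligned with $w_0$ or $w_\tau$, and these vectors differ at $k\ge1$ nodes of $\pi$. Then $h_{w_0}(x)$ and $h_{w_\tau}(x)$ are both at most $4+4k\le8k$. Each $\pi$ carries at most 128 disturbed solutions, and its expected number of changed nodes is at most $L\tau\le\eta$. Hence

$$\frac1Z\,\mathbb E\sum_{x\text{ disturbed}}\big(h_{w_0}(x)+h_{w_\tau}(x)\big)\le32\eta.\tag{6}$$

*Step 2: the choice of a time.* Let $W_w$ be the $d\times r$ matrix with one block row for each $x\in X'$. That block is $Z^{-1/2}F_x^{1/2}$ if $x$ is aligned with $w$, and zero otherwise. Put $\rho(w)=W_wG_wW_w^{\mathsf T}$ and $\rho_t=T_t\rho$. These are positive semidefinite $d\times d$ matrices of trace at most 2. Therefore
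$$\Phi(t)=\mathbb E\operatorname{tr}\big(\rho_t(w)\ln\rho_t(w)\big)$$
lies between $-2\ln d-1$ and $2\ln2$. This interval has length at most $5\ln d$. So some $t\in\{0,s,\dots,(\nu-1)s\}$ satisfies $\Phi(t)-\Phi(t+s)\le5\eta$. Fix this $t$, and note that $t+s\le\eta/L$.

For positive semidefinite matrices $Y$ and $Y'$, with the range of $Y$ contained in that of $Y'$, we have

$$\operatorname{tr}(Y\ln Y-Y\ln Y'-Y+Y')\ge\|Y^{1/2}-Y'^{1/2}\|^2.$$

For scalars this follows from $\ln\xi\le\xi-1$ with $\xi=\sqrt{Y'/Y}$. For matrices, sum the scalar inequality over pairs of eigenvalues, weighted by the squared inner products of the eigenvectors.

Take $Y=\rho_t(w_s)$ and $Y'=\rho_{t+s}(w_0)=\mathbb E[Y\mid w_0]$. The expectation of the left side is $\Phi(t)-\Phi(t+s)$. Thus

$$\mathbb E\big\|\rho_t(w_s)^{1/2}-\rho_{t+s}(w_0)^{1/2}\big\|^2\le5\eta.\tag{7}$$

*Step 3: the matrices $R_0$.* Let $p_t(w,w')$ be the transition probabilities of the process. Form two matrices with block columns indexed by $w'$:

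$$U(w)=\big[\,p_t(w,w')^{1/2}G_{w'}^{1/2}\,\big]_{w'},\qquad \tilde U(w)=\big[\,p_t(w,w')^{1/2}W_{w'}G_{w'}^{1/2}\,\big]_{w'}.$$

Then $\tilde U\tilde U^{\mathsf T}=\rho_t$. Put $O=\tilde U^{\mathsf T}\rho_t^{-1/2}$, using the pseudo-inverse. This matrix has operator norm at most 1, and $\tilde UO=\rho_t^{1/2}$. Define $R_0=UO$. Then $\|R_0\|^2\le\|U\|^2\le2L$. By the Markov property,

$$\mathbb E\big\|W_{w_0}R_0(w_s)-\rho_t(w_s)^{1/2}\big\|^2\le\mathbb E\big\|W_{w_0}U(w_s)-\tilde U(w_s)\big\|^2=\mathbb E\big\|(W_{w_0}-W_{w_{s+t}})G_{w_{s+t}}^{1/2}\big\|^2.$$

The last squared norm is the sum of $h_{w_{s+t}}(x)/Z$ over those $x\in X'$ that are aligned with exactly one of $w_0$ and $w_{s+t}$. By (6), its expectation is at most $32\eta$. Combine this with (7), and then apply Jensen's inequality to the average over $w_s$ given $w_0$. We obtain

$$\mathbb E\big\|W_wR(w)-\rho_{t+s}(w)^{1/2}\big\|^2\le2(32+5)\eta=74\eta.\tag{8}$$

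*Step 4: the block norms.* Let $\alpha_x(w)$ equal $h_w(x)/Z$ if $x$ is aligned with $w$, and zero otherwise. Block row $x$ of $\rho_{t+s}(w)^{1/2}$ has squared norm $\bar\alpha_x(w)=(T_{t+s}\alpha_x)(w)$. By (6),

$$\mathbb E\sum_{x\in X'}\big(\sqrt{\bar\alpha_x}-\sqrt{\alpha_x}\big)^2\le\mathbb E\sum_{x\in X'}|\bar\alpha_x-\alpha_x|\le32\eta.$$

The left side of (5) is the expected squared distance between the vector of block norms of $W_wR(w)$ and the vector $(\sqrt{\alpha_x(w)})_{x\in X'}$. By (8), it is at most $2(74+32)\eta$. □

**Proposition 6:** Every semidefinite half-formulation for $A(a,b,p)$ has size $\Omega\big(pND/(L^4\log^3N)\big)$.

**Proof:** Take a factorization (1) on the solutions that the formulation contains. Let $\bar F$ be the mean of their matrices $F_x$. Restrict all matrices to the range of $\bar F$, which does not increase $r$. Replace $F_x$ by $\bar F^{-1/2}F_x\bar F^{-1/2}$ and $G_w$ by $\bar F^{1/2}G_w\bar F^{1/2}$.

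The mean of the $F_x$ is now the identity. Hence $\operatorname{tr}G_w$ is a mean of values $h_w(x)$, and is at most $2L$. By Markov's inequality, the contained solutions with $\operatorname{tr}F_x\le2r$ form a set $X'$ with $|X'|\ge|X|/4$.

We may assume that $r\le N^3$. Since $|X|\le(4D)^L\le N^{36}$, we have $\ln d=O(\log N)$. Apply Proposition 5 with a constant $\eta$ such that $212\eta\le c_0/8$. Then $1/s=O(L\log N)$.

Fix $x=(\pi,\sigma)\in X'$ and the values of $w$ outside $\pi$. Let $w^\theta$ be the completion for which $x$ is aligned with offsets $\theta$, and put
$$g(\theta)=F_x^{1/2}R(w^\theta).$$
Let $E_{\pi,i}$ be the operator that averages a function of $w$ over the addition of a common constant to the coordinates in segment $i$ of $\pi$. Put $\Delta_\pi=\prod_{i=1}^3(I-E_{\pi,i})$. Then $\Delta g(\theta)=F_x^{1/2}(\Delta_\pi R)(w^\theta)$.

Apply Proposition 4 to $g$ and average under $\mu$. The operator norm of $F_x$ is at most $2r$, so (5) gives

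$$\frac{c_0}4\le\frac{c_0}8+2r\,\mathbb E_{\pi,w}\|\Delta_\pi R(w)\|^2.\tag{9}$$

Expand $R_0$ in the characters of $\mathbb Z_4^V$, and consider a character whose support has $k$ coordinates. The operator $T_s$ multiplies it by $e^{-sk}$. The operator $\Delta_\pi$ multiplies it by 0 or 1, and by 0 unless its support meets $\pi$ in all three segments. By Proposition 1(i), the support does so with probability at most $k^3/(pND)$. Parseval's identity now gives

$$\mathbb E_{\pi,w}\|\Delta_\pi R(w)\|^2\le\frac{\max_k k^3e^{-2sk}}{pND}\;\mathbb E\|R_0(w)\|^2\le\frac{2L}{s^3\,pND}.$$

Substituting in (9), we get $r=\Omega(s^3pND/L)$, as required. □

### 4.3- The bounds in terms of m, n and q

**Proposition 7:** For sufficiently large $m$, $m\le n\le m^2$ and $4\le q\le m$, some matrix in $\mathcal C(m,n,q)$ has the following properties.

(i) Every linear half-formulation has size $\Omega(B)$, and every fixed recursion for set-partitioning uses $\Omega(B)$ minima.

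(ii) Every semidefinite half-formulation has size $\Omega(B/(\lambda^5\log^3m))$.

(iii) The same size bounds hold for formulations of each of the four polytopes.

**Proof:** Let $D=2^b$ be the largest power of two not exceeding $\max\{D_0,\,n/(36m)\}$. Put $m_0=\min\{m/36,\,n/(144D)\}$. If $D\le n/(36m)$, then $m_0=m/36\ge D$. Otherwise $D=D_0$ and $m_0\ge m/(144D_0)\ge D$, because $m$ is large.

Hence there is a largest integer $a\ge b$ with $2^a\lceil a/b\rceil\le m_0$. By maximality, $m_0/4<N\ell\le m_0$. Take $p=\min\{N,\lfloor q/4\rfloor\}$. Then $4NL\le m$, $16NDL\le n$ and $4p\le q$, so $A(a,b,p)\in\mathcal C(m,n,q)$.

We have $NL=\Omega(m)$ and $D>n/(72m)$, which gives $NDL=\Omega(n)$. Also $2n/m<144D\le D^2$, which gives $L\le18a/b\le36\lambda$. Therefore $N=\Omega(m/\lambda)$ and $pNDL=\Omega(B)$. Parts (i) and (ii) follow from Proposition 3, Corollary 3.1 and Proposition 6.

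For (iii), add the equations $Ax=1$, together with $y=z=0$ in the case of subsets-selection. This produces a formulation of the set-partitioning polytope of the same size. □

**Corollary 7.1:** For all large $n$, some circular-arc graph on at most $n$ vertices has a stable set polytope that requires semidefinite size $\Omega(n^2/\log^9n)$ and linear size $\Omega(n^2/\log n)$. This is the set-packing case with $q=m=n$.

## 5- The Number of Sub-problems that Suffice

It remains to prove the upper bounds. We use two classical facts. First, a matrix whose columns are intervals is totally unimodular. Second, the convex hull of a union of polytopes described by $r_1,\dots,r_k$ inequalities has a linear formulation of size $\sum_i(r_i+1)$ [3].

For partitioning and packing, the next proposition restates the decomposition of [1]. For covering and subsets-selection, [1] needs a special condition on the optimal solution. The condition disappears if the columns crossing a cut are shortened instead of discarded. We claim no novelty for this step; compare the weighted circle-cover algorithm of Atallah, Chen and Lee [17].

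**Proposition 8:** For every $A\in\mathcal C(m,n,q)$ with $n\ge m$, each of the four polytopes has a linear formulation of size $O(qn)$.

**Proof:** Take a set $S$ of $q(A)+1$ consecutive elements that lies in no column. Call the $q(A)$ positions between them "cuts".

In a packing or a partition, some cut is crossed by no selected column. Otherwise successive cuts, which share an element, would be crossed by the same column, and that column would contain $S$. For each cut, setting the crossing columns to zero leaves an interval system. Apply [3] to these systems.

For covering, associate with each cut the interval matrix $A'\le A$ in which every crossing column keeps only its part before the cut. The polytope $\{x\in[0,1]^n : A'x\ge1\}$ is integral, and its vertices are covers. Conversely, every cover contains a minimal cover. Take a column of this minimal cover that contains the last element of $S$. It starts at one of the cuts. By minimality, it contains the part after that cut of every crossing column of the minimal cover. So the cover satisfies $A'x\ge1$ for this cut, and [3] applies again.

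Finally, eliminating $z$ identifies the subsets-selection polytope with the covering polytope of $[A\ \ I]$. □

Our last result shows that the term $m/\lambda$ cannot be removed from the bound for half-formulations. It uses the familiar device of hitting long paths with a random sample [18].

**Proposition 9:** For $m\le n\le m^2$, every feasible set-partitioning instance in $\mathcal C(m,n,q)$ has a linear half-formulation of size $O(B)$.

**Proof:** By Proposition 8, it suffices to obtain size $O(mn/\lambda)$. Let $d_i$ be the number of columns starting at position $i$. Call a solution light if the product of the $d_i$ along its cycle is less than $\sqrt m$, and heavy otherwise.

A random walk from a position follows any given light cycle through that position with probability greater than $1/\sqrt m$. For different cycles these events are disjoint. Hence there are at most $m^{3/2}$ light solutions.

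Select each position with $d_i\ge1$ independently, with probability $\min\{1,\ 2\log d_i/\log m\}$. By concavity, the expected number of selected positions is at most

$$\frac{2m\log(1+n/m)}{\log m}\le\frac{2m}\lambda.$$

A heavy cycle avoids all selected positions with probability at most $1/e$. Since $1/5+2/e<1$, Markov's inequality yields a set of at most $10m/\lambda$ positions that meets at least half of the heavy cycles.

Apply [3] to the interval sub-problems at these positions, together with the light solutions taken as single points. The size is $O(mn/\lambda+m^{3/2})=O(mn/\lambda)$. □
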